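# Maximum Lifetime with Randomly Placed Sinks in Dense Uniform Sensor Networks: A Sharp Law and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the maximum lifetime of a large random sensor network grows with the number of data sinks. Identical sensors and $M$ sinks are placed independently and uniformly on a square of area $A$, with the radio range as unit of length. Energy follows the first order radio model, and data are relayed without compression. We assume that the sensor density grows faster than $\ln A$ and that $M=o(A\ln A)$. As $A\to\infty$, we obtain the optimal lifetime up to a factor $1+o(1)$. It undergoes a phase transition. Until $(M/A)\ln M$ reaches a constant determined by the radio, $M$ random sinks give asymptotically $M$ times the lifetime of one. Beyond that point their efficiency falls along an explicit curve, and the lifetime eventually grows like $\sqrt{M/\ln M}$. We extend the law to networks that may ignore a vanishing fraction of their sensors, and show that minimum energy routing loses an unbounded factor as $M\to\infty$.

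**Keywords:** sensor network, network lifetime, multiple sinks, linear programming, phase transition

## 1. Introduction

When a sensor network gathers its data at one base station, the few sensors near that station must relay all of the traffic. No routing algorithm can remove this burden, and the natural remedy is to deploy more sinks. Xue, Cui and Nahrstedt [17] gave a fast approximation algorithm for the maximum lifetime with several sinks, and asked how the resulting gain can be quantified. They examined it by simulation, scattering both sensors and sinks at random on a square. Their algorithm evaluates any given network, but it leaves two questions open:

- Do $M$ random sinks give $M$ times the lifetime of one, although they cover the field unevenly?
- If the gain is linear at first, where does this stop, and what law replaces it?

We answer both questions for large dense networks in the same model. Take the radio range as the unit of length, and let the field have area $A$. Each sensor has energy $E$ and data rate $D$. Suppose that $A\to\infty$, that the sensor density grows faster than $\ln A$, and that $M=o(A\ln A)$. We prove that, in probability, the maximum lifetime is

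$$
T^*=(1+o(1))\,\frac ED\cdot\frac{\Gamma M}{A}\cdot F\!\left(\frac{\Gamma^2}{2\pi\sigma^2}\cdot\frac{M\ln M}{A}\right),
\qquad
F(\xi)=\min_{0\le v\le1}\left\{v+\sqrt{\frac{2(v\ln v-v+1)}{\xi}}\right\}. \tag{1}
$$

The constants $\Gamma$ and $\sigma$ depend only on the radio. The first measures how much data a lone sink can absorb, and the second how much can cross a line of unit length. The condition on $M$ excludes only the regime in which every sensor is a bounded number of hops from a sink.

The function $F$ equals $1$ for $\xi\le1$ and is smaller for $\xi>1$. So random placement is asymptotically free up to a sharp threshold. When the transmission cost does not depend on distance, the threshold is

$$
\pi M\ln M=2A .
$$

The transition is a change of bottleneck. Below the threshold, lifetime is limited by the sensors around the sinks, and optimal routing shares the load among the sinks almost perfectly. Above it, the bottleneck is the rim of a rare disk that contains too few sinks. The minimizer $v$ in (1) is the relative density of sinks in that disk.

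The paper makes three contributions. First, it proves the law (1). Since costs depend on distance, the lifetime program is not an ordinary maximum flow problem. We show that its dual nevertheless splits into a perimeter term and a fixed charge per sink. Second, it extends the law to networks that may give up the data of a fraction $q$ of the sensors. For $1/M\le q\to0$ and $M=o(A\ln(1/q))$, one only has to replace $\ln M$ by $\ln(1/q)$. Third, it compares the optimum with grid placement and with minimum energy routing, and derives the order of the data collection capacity under interference.

Section 2 sets up the model and its dual. Section 3 proves the deterministic estimates, and Section 4 proves the law. Section 5 contains the comparisons, Section 6 discusses related work, and Section 7 concludes.

## 2. Model and problem formulation

### 2.1. Network model

The field is $Q=[0,L]^2$, of area $A=L^2$. Sensors $s_1,\dots,s_K$ and sinks $z_1,\dots,z_M$ are independent uniform points of $Q$. A sensor has a link to every other node within distance $1$. Sending one unit of data over distance $r$ costs $\alpha+\beta r^m$, and receiving it costs $\alpha$. The constants $\alpha>0$, $\beta\ge0$ and $m\ge1$ are fixed.

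Every sensor has energy $E$ and generates data at rate $D$. Sinks have unlimited energy. Data may be split among paths and among sinks, and are not compressed. The *lifetime* $T^*$ is the largest $T$ such that each sensor can deliver $DT$ units within the energy reserves.

For $0\le q<1$, let $T_q$ be the largest such $T$ when we may give up the data of at most $qK$ sensors of our choice. These sensors may still relay. Thus $T_0=T^*$. This measure is motivated by the $\alpha$-lifetime of [17], but it counts unserved sensors instead of drained ones.

All limits are taken as $L\to\infty$, with $K$, $M$ and $q$ depending on $L$. We write w.h.p. for "with probability tending to 1". The letter $C$ denotes constants that depend only on $\alpha,\beta,m$. Table 1 collects the notation.

*Table 1. Notation.*

| Notation | Description |
|---|---|
| $\nu=K/A$, $\mu=M/A$ | Densities of sensors and of sinks |
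| $c(r)=2\alpha+\beta r^m$ | Cost of relaying one unit over distance $r\le1$ |
| $\lambda_q$ | Volume per served sensor under unit energy budgets |
| $\varphi$, $w$ | Dual potential and dual weight |
| $\sigma$, $\Gamma$ | Capacity of a line of unit length, and of a sink |
| $H(v)=v\ln v-v+1$ | Poisson rate function, with $H(0)=1$ |

### 2.2. Problem formulation

Call a flow $f\ge0$ on the links *feasible* if

$$
\sum_y c(|s_k-y|)\,f(s_k,y)\le1,\qquad k=1,\dots,K. \tag{2}
$$

Let $\lambda_q$ be the largest $\lambda$ such that a feasible flow delivers $\lambda$ units from each of at least $(1-q)K$ sensors. The sum in (2) is the true consumption of $s_k$, except that it also charges $\alpha$ for each unit generated at $s_k$. Hence $E\lambda_q\le DT_q\le(E+\alpha DT_q)\lambda_q$, and

$$
T_q=(1+o(1))\,\frac ED\,\lambda_q\qquad\text{whenever }\lambda_q\to0. \tag{3}
$$

A pair $(\varphi,w)$ of bounded nonnegative Borel functions on a set $V\subseteq\mathbb R^2$ is *admissible* if

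$$
\varphi(x)-\varphi(y)\le c(|x-y|)\,w(x)\qquad\text{for all }x,y\in V\text{ with }|x-y|\le1. \tag{4}
$$

The minimum of several potentials is admissible with the sum of their weights. If $\varphi\le1$, then $w$ may be truncated at $1/c(0)$.

We use LP duality in the following form. Given real numbers $b_k$, a feasible flow with net outflow at least $b_k$ at each $s_k$ exists if and only if

$$
\sum_k b_k\,\varphi(s_k)\le\sum_k w(s_k) \tag{5}
$$

for every admissible pair on the set of nodes with $\varphi=0$ at the sinks.

### 2.3. The constants of the law

Define

$$
\sigma=\max_{0\le r\le1}\frac r{c(r)},\qquad \Gamma=\inf\int_{\mathbb R^2}w . \tag{6}
$$

The infimum is over admissible pairs on the plane with $\varphi(0)=0$ and $\varphi=1$ outside some bounded set. Put $F(0)=1$ and

$$
F(\xi)=\min_{0\le v\le1}\Big\{v+\sqrt{2H(v)/\xi}\Big\},\qquad \xi>0. \tag{7}
$$

**Proposition 1.**

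(a) We have $\pi/c(1)\le\Gamma\le\int_0^1 2\pi r\,dr/c(r)$. The upper bound is an equality if $\beta\le2\alpha$.

(b) $F$ is positive, continuous and nonincreasing. It equals $1$ exactly on $[0,1]$. Moreover $F(\xi)\le\sqrt{2/\xi}$, and $F(\xi)\sim\sqrt{2/\xi}$ as $\xi\to\infty$.

*Proof:* (a) For the upper bound, take $\varphi=1$ away from the origin, and $w(x)=1/c(|x|)$ on the unit disk and $0$ elsewhere. Conversely, let $(\varphi,w)$ be any pair allowed in (6). For a unit vector $e$ and $0<r\le1$, summing (4) along the path $\dots,(r+1)e,\,re,\,0$ gives

$$
1\le c(r)\,w(re)+c(1)\sum_{j\ge1}w((r+j)e).
$$

Multiply by $r/c(1)$ and integrate over $r$ and $e$. Polar coordinates give $\pi/c(1)\le\int w$. If $\beta\le2\alpha$, multiply by $r/c(r)$ instead, and use $rc(1)/c(r)\le2r\le r+j$.

(b) The first three properties are immediate for $\xi>0$. Since $H(1)=H'(1)=0$ and $H''(v)=1/v$, we have $2H(v)\ge(1-v)^2$, and the ratio of the two sides tends to $1$ as $v\to1$. This shows that $F(\xi)=1$ exactly for $\xi\le1$. Finally, $F(\xi)\sqrt{\xi/2}=\min_v\{v\sqrt{\xi/2}+\sqrt{H(v)}\}$. Taking $v=0$ shows that this is at most $1$. So the minimizer is at most $\sqrt{2/\xi}$, and the minimum tends to $1$. □

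The radio simulated in [17] has $\beta\approx0.01\alpha$ in our units, so its $\Gamma$ is given by the integral. For $\beta=0$ we have $\Gamma=\pi\sigma$, which gives the threshold quoted in the introduction.

## 3. The cost of relaying and the cost of a sink

This section bounds from below the total weight of an admissible pair. We use the following standard facts [8], where $|S|$ is area and $\mathrm{Per}_V$ is perimeter in the interior of $V$.

- The coarea formula: the total variation of $u$ in $V$ is $\int\mathrm{Per}_V(\{u>y\})\,dy$.
- The isoperimetric inequality: $\mathrm{Per}_{\mathbb R^2}(S)\ge2\sqrt{\pi|S|}$ for bounded $S$.
- Its relative form: $\sqrt{|S|}\le C\,\mathrm{Per}_V(S)$ if $S$ fills at most half of a square $V$.
- The Poincaré inequality: $\int_V|u-u_V|\le Ch\int_V|\nabla u|$ on a square $V$ of side $h$, where $u_V$ is the mean of $u$.

### 3.1. Relaying

**Lemma 1.** Let $(\varphi,w)$ be admissible on a square $V$, and let $b\ge1$. There is a smooth $u\ge0$ such that

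$$
\int_V|u-\varphi|\le Cb\int_Vw,\qquad \sigma\int_V|\nabla u|\le\Big(1+\frac Cb\Big)\int_Vw. \tag{8}
$$

*Proof:* Extend $\varphi$ and $w$ to periodic functions by repeated reflection in the sides of $V$. Folding the plane onto $V$ does not increase distances, and $c$ is nondecreasing, so the extended pair is admissible. Let $\|\cdot\|$ be the $L^1$ norm over one period.

For $|y|\le1$ we have $|\varphi(x+y)-\varphi(x)|\le c(1)(w(x)+w(x+y))$. Hence, for every $y$,

$$
\|\varphi(\cdot+y)-\varphi\|\le C(1+|y|)\,\|w\|.
$$

Fix a smooth radial probability density $\omega$ supported in the unit disk, and let $\omega_b(x)=b^{-2}\omega(x/b)$. Put

$$
u_1=\omega*\varphi,\qquad u=\omega_b*u_1,\qquad \bar w=\omega_b*\omega*w.
$$

The translation estimate gives $\|u-\varphi\|\le Cb\|w\|$. Since $\int\nabla\omega=0$, it also gives $\|\nabla u_1\|\le C\|w\|$.

Convolution preserves (4), so $(u,\bar w)$ is admissible. Let $r_0$ attain the maximum in (6). Apply (4) to a step of length $r_0$ from $x$ in the direction $-\nabla u(x)$. By Taylor's formula,

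$$
r_0|\nabla u(x)|\le c(r_0)\,\bar w(x)+\sup_{|y-x|\le1}|\nabla^2u(y)|.
$$

The last term is at most $(g*|\nabla u_1|)(x)$, where $g(x)=\sup_{|y-x|\le1}|\nabla\omega_b(y)|$ has integral at most $C/b$. Therefore $\sigma\|\nabla u\|\le(1+C/b)\|w\|$. The functions $|u-\varphi|$, $|\nabla u|$ and $w$ are invariant under the reflections, so (8) follows. □

**Lemma 2.** Let $(\varphi,w)$ be admissible on a square $V$ of side $h$, and let $z\in V$. There is a number $a\ge0$ such that

$$
\int_V\frac{|\varphi(x)-a|}{1+|x-z|}\,dx\le C\int_Vw. \tag{9}
$$

If $\varphi(z)=0$, then also

$$
\int_V\varphi\le C(1+h^2)\int_Vw. \tag{10}
$$

*Proof:* Take $u$ from Lemma 1 with $b=1$, and let $a$ be a median of $u$ on $V$. If $S$ fills at most half of $V$, then

$$
\int_S|x-z|^{-1}dx\le2\sqrt{\pi|S|}\le C\,\mathrm{Per}_V(S).
$$

Apply this to $\{u>y\}$ for $y>a$ and to $\{u<y\}$ for $y<a$, and integrate over $y$. We get $\int_V|u-a|/|x-z|\le C\int_V|\nabla u|$. With (8), this proves (9).

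Now let $\varphi(z)=0$. Then $\varphi\le c(1)w$ within distance $1$ of $z$, which proves (10) if $h\le1/2$. If $h>1/2$, choose a square $V'\subseteq V$ of side $1/2$ containing $z$. Then

$$
a/4\le\int_{V'}\varphi+\int_{V'}|\varphi-a|\le C\int_Vw .
$$

By (9), $\int_V\varphi\le ah^2+C(1+h)\int_Vw$, and (10) follows. □

### 3.2. Separating the sinks from the relays

A sensor near a sink can spend its energy on feeding that sink or on carrying traffic past it. The next lemma shows that the two costs can be charged together with almost no loss.

**Lemma 3.** For every $\epsilon>0$ there are constants $h_0$ and $C_\epsilon$ with the following property. Let $(\varphi,w)$ be admissible on $Q$, and let $V_1,V_2,\ldots\subseteq Q$ be squares of side $h$ with disjoint interiors. Suppose each $V_j$ contains a point $z_j$, at distance at least $h_0$ from its boundary, with $\varphi(z_j)=0$. Then there is a smooth $u\ge0$ with $\int_Q|u-\varphi|\le C_\epsilon\int_Qw$ and

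$$
\sigma\int_Q|\nabla u|+\frac\Gamma{h^2}\sum_j\int_{V_j}u\le(1+\epsilon)\int_Qw. \tag{11}
$$

*Proof:* Fix a small $\tau>0$ and take $h_0>e^{1/\tau}+1$. Let $a_j$ be given by Lemma 2 for $V_j$ and $z_j$. Let $B_j$ be the disk of radius $e^{1/\tau}$ about $z_j$, and put

$$
\chi_j(x)=\max\{0,\;1-\tau\ln(1+|x-z_j|)\}.
$$

Suppose $|x-y|\le1$. If $x\notin B_j$, then $\chi_j(x)=\chi_j(y)=0$. If $x\in B_j$, then $y\in V_j$ and $|\chi_j(x)-\chi_j(y)|\le2\tau/(1+|x-z_j|)$. Define

$$
e_j(x)=2\tau\,\mathbf 1_{B_j}(x)\left(w(x)+\frac{|\varphi(x)-a_j|}{c(0)(1+|x-z_j|)}\right).
$$

By (9), $\int e_j\le C\tau\int_{V_j}w$.

We split the pair into a part for each sink and a remainder:

$$
\varphi_j=a_j+\chi_j(\varphi-a_j),\qquad w_j=\chi_jw+e_j,
$$

$$
\varphi_0=\varphi-\sum_j\chi_j(\varphi-a_j),\qquad w_0=\Big(1-\sum_j\chi_j\Big)w+\sum_je_j .
$$

For $x\in B_j$ and $|x-y|\le1$,

$$
\varphi_j(x)-\varphi_j(y)=\chi_j(y)\big(\varphi(x)-\varphi(y)\big)+\big(\chi_j(x)-\chi_j(y)\big)\big(\varphi(x)-a_j\big)\le c(|x-y|)\,w_j(x).
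$$

For $x\notin B_j$ the difference is zero. So $(\varphi_j,w_j)$, extended by $(a_j,0)$, is admissible on the plane. Since $\varphi_j(z_j)=0$, the definition of $\Gamma$ gives $\int w_j\ge\Gamma a_j$.

The same calculation with $1-\chi_j$ in place of $\chi_j$ shows that $(\varphi_0,w_0)$ is admissible on $Q$. Apply Lemma 1 to it with $b=1/\tau$, and let $u$ be the result. Since $w_0+\sum_jw_j=w+2\sum_je_j$,

$$
\sigma\int_Q|\nabla u|+\Gamma\sum_ja_j\le(1+C\tau)\int_Qw .
$$

By (8) and (9),

$$
\int_Q|u-\varphi|\le\int_Q|u-\varphi_0|+\sum_j\int_{B_j}|\varphi-a_j|\le Ce^{1/\tau}\int_Qw .
$$

Using (9) once more,

$$
\sum_j\Big|\,h^{-2}\!\int_{V_j}u-a_j\Big|\le Ch^{-2}(e^{1/\tau}+h)\int_Qw .
$$

As $h\ge2h_0$, we obtain (11) by choosing first $\tau$ small and then $h_0$ large. □

## 4. Data aggregation with random sinks

We treat $T^*$ and $T_q$ together. Put $N=M$ if $q=0$, and $N=1/q$ if $q>0$. Define

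$$
\rho=\sqrt{\frac{\ln N}{\mu}},\qquad \xi=\frac{\Gamma^2}{2\pi\sigma^2}\,\mu\ln N,\qquad
\Lambda=\Gamma\mu F(\xi)=\min_{0\le v\le1}\Big\{\Gamma\mu v+\frac{2\sigma\sqrt{\pi H(v)}}{\rho}\Big\}. \tag{12}
$$

In Sections 4.1 and 4.2 we assume that $N\le M$, $N\to\infty$, $\mu=o(\ln N)$ and $\nu\to\infty$. Then $\rho\to\infty$, $\rho/L\to0$ and $\Lambda\to0$.

We also assume that $\xi$ has a limit $\xi_\infty\in[0,\infty]$, which can be arranged by passing to a subsequence. Constants $C_\epsilon$ may depend on $\xi_\infty$. Note that $\xi_\infty<\infty$ implies $\mu\to0$.

### 4.1. Two bottlenecks

**Lemma 4.** Fix $v\in[0,1)$ and $\epsilon\in(0,1)$, and define $r$ by $\pi r^2H(v)=(1-\epsilon)\rho^2$. W.h.p. $Q$ contains at least $(M/N)N^{\epsilon/2}$ disjoint disks of radius $r$, each holding at most $v\mu\pi r^2$ sinks.

*Proof:* Fix $\Theta(A/r^2)=\Theta(M/\ln N)$ disjoint disks of radius $r$ in $Q$. The number of sinks in one disk is binomial with mean $y=(1-\epsilon)\ln N/H(v)$, and $y^2/M\to0$. By Stirling's formula, it equals $i=\lfloor vy\rfloor$ with probability

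$$
(1+o(1))\,e^{-y}y^i/i!=N^{-(1-\epsilon)+o(1)}.
$$

So the expected number of suitable disks is at least $(M/N)N^{\epsilon-o(1)}$. Fewer sinks in one disk make the count in another stochastically larger, so the events for two disks are negatively correlated. The variance is thus at most the mean, and Chebyshev's inequality applies. □

**Lemma 5.** For every $\epsilon>0$, w.h.p. $\lambda_q\le(1+\epsilon)\Lambda$.

*Proof:* Choose a pair $(\psi,g)$ allowed in (6) with $\int g\le\Gamma+\epsilon$. We may assume that $\psi\le1$, and that $\psi=1$ outside a fixed disk.

We construct pairs with $\varphi\le1$ that depend only on the sinks, and truncate their weights at $1/c(0)$. Since the sensors are independent of the sinks, Chebyshev's inequality gives two estimates. If $\int w\le I$ and $\nu I\to\infty$, then w.h.p. $\sum_kw(s_k)\le(1+o(1))\nu I$. If $\varphi=1$ on a part of $Q$ of area $I'$ and $\nu I'\to\infty$, then w.h.p. $\varphi=1$ at $(1-o(1))\nu I'$ sensors or more.

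*The sinks as bottleneck.* Suppose $\mu\to0$. Take $\varphi=\min_j\psi(\cdot-z_j)$ and $w=\sum_jg(\cdot-z_j)$. Then $\int w\le(\Gamma+\epsilon)M$, and $\varphi=1$ on area $(1-o(1))A$. Only $o(K)$ sensors may be given up, so (5) yields

$$
\lambda_q\le(1+o(1))(\Gamma+\epsilon)\mu . \tag{13}
$$

This settles the case $\xi_\infty\le1$. The derivation of (13) used only that $\mu\to0$, $q\to0$ and $\nu\to\infty$, and that the sinks are independent of the sensors.

*A rim as bottleneck.* If $1<\xi_\infty<\infty$, let $v<1$ attain $F(\xi_\infty)$. If $\xi_\infty=\infty$, let $v=0$. In both cases $v\mu\to0$. Let $P$ be the number of disks supplied by Lemma 4, and put $b=\sqrt r$.

Let $\varphi_0$ vanish outside these disks. Inside a disk, let $\varphi_0(x)=\min\{1,d(x)/b\}$, where $d(x)$ is the distance to its rim. Since $|x-y|\le\sigma c(|x-y|)$ for $|x-y|\le1$, this potential is admissible with weight $\sigma/b$ at the points of the disks with $d(x)\le b+1$, and weight $0$ elsewhere.

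Let $\varphi$ be the minimum of $\varphi_0$ and of the functions $\psi(\cdot-z_j)$ for the sinks inside the disks. Let $w$ be the sum of the corresponding weights. Then $\varphi$ vanishes at every sink, and

$$
\int w\le P\Big(2\pi r\sigma(1+1/b)+(\Gamma+\epsilon)\,v\mu\pi r^2\Big).
$$

Since $v\mu\to0$, we have $\varphi=1$ on area $(1-o(1))P\pi r^2$. Also $qK\le K/N=o(\nu Pr^2)$, so the sensors given up are negligible, whichever they are. By (5),

$$
\lambda_q\le(1+o(1))\Big((\Gamma+\epsilon)\mu v+\frac{2\sigma}r\Big),
\qquad\text{where}\quad \frac{2\sigma}r=\frac{2\sigma\sqrt{\pi H(v)}}{\rho\sqrt{1-\epsilon}} .
$$

By the choice of $v$ and Proposition 1(b), this is at most $(1+C\epsilon+o(1))\Lambda$ for small $\epsilon$. As $\epsilon$ is arbitrary, the lemma follows. □

### 4.2. There is no worse bottleneck

Fix a small constant $\theta\in(0,1/8]$. Divide $Q$ into equal square *blocks* of side $\ell=(1+o(1))\theta^2\rho$. Divide each block into equal square *cells* of side $h$, with $\mu h^2=(1+o(1))\theta$. Both divisions are possible because $L/\rho\to\infty$ and $\mu\rho^2\to\infty$.

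A cell is *good* if it contains a sink at distance at least $\theta h/4$ from its boundary. Let $G$ be the union of the good cells. Integrals without a domain are now over $Q$.

**Lemma 6.** Fix $\zeta>0$ and $\epsilon>0$. If $\theta$ is small enough, then w.h.p. there is a union $Z$ of blocks such that every smooth $u\ge0$ satisfies

$$
(1-\epsilon)F(\zeta)\int u\le\frac{\rho}{\sqrt{2\pi\zeta}}\int|\nabla u|+\frac1{\mu h^2}\int_Gu+\int_Zu. \tag{14}
$$

The set $Z$ has area $o(A/N)$, and it is empty if $N=M$.

*Proof:* Put $\gamma=1-2\theta$ and $\kappa=1/\sqrt{2\pi\zeta}$. On a block $B$ with $n_B$ good cells, define the relative sink density

$$
U=\min\{1,\;n_B/(\gamma\mu\ell^2)\}.
$$

Let $J=\lceil\theta^{-3}\rceil$, and extend the grid of blocks to the plane. A *window* is the union of the blocks of $Q$ that lie in some $J\times J$ square of this grid. For large $L$, a window touches $j\in\{0,1,2\}$ sides of $Q$, and these are adjacent if $j=2$. Call a window $W$ *bad* if it violates

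$$
\int_WH(U)\le(1+4\theta)\,2^{-j}\rho^2 . \tag{15}
$$

*Step 1: bad windows are rare.* Adding a sink cannot make a window bad, and a Poisson variable of mean $M$ is at most $M$ with probability at least $1/2$. So, at the cost of a factor $2$, we may estimate the probability of being bad for a Poisson process of sinks with intensity $\mu$.

Cells are then good independently, each with probability at least $1-e^{-(1-\theta)\mu h^2}\ge\gamma\mu h^2$. A binomial variable of mean $y$ is at most $vy$ with probability at most $e^{-yH(v)}$, for $0\le v\le1$ [14, Lemma 1.1]. Hence the independent variables $Y_B=\gamma\mu\int_BH(U)$ satisfy $\Pr(Y_B\ge y)\le e^{-y}$. By comparison with exponential variables, a sum of at most $J^2$ of them exceeds $y$ with probability at most $(1+y)^{J^2}e^{-y}$.

Since $\gamma(1+4\theta)\ge1+\theta$, a window is bad with probability at most $N^{-(1+\theta)2^{-j}+o(1)}$. For $j=0,1,2$ there are $O(M)$, $O(\sqrt M)$ and $O(1)$ windows. The expected number of bad windows is therefore at most

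$$
N^{o(1)}\Big(MN^{-1-\theta}+\sqrt M\,N^{-(1+\theta)/2}+N^{-1/4}\Big)\le\frac MN\,N^{-\theta/2+o(1)} .
$$

So w.h.p. there are at most $(M/N)N^{-\theta/4}$ of them. Let $Z$ be their union. It is empty if $N=M$, and it has area $o(A/N)$ because $M\rho^2=A\ln N$.

Let $\tilde U$ equal $1$ on $Z$ and $U$ elsewhere. Since $H(1)=0$, every window satisfies (15) with $\tilde U$ in place of $U$.

*Step 2: cuts inside one window.* Let $S\subseteq W$ have positive area, and let $v$ be the mean of $\tilde U$ on $S$. Reflect $S$ in the $j$ sides of $Q$ that $W$ touches. The isoperimetric inequality gives

$$
\mathrm{Per}_Q(S)\ge2\sqrt{\pi2^{-j}|S|}.
$$

Jensen's inequality and (15) give $|S|H(v)\le(1+4\theta)2^{-j}\rho^2$. When these are combined, the factors $2^{-j}$ cancel:

$$
\kappa\rho\,\mathrm{Per}_Q(S)+\int_S\tilde U\ \ge\ |S|\left(\sqrt{\frac{2H(v)}{(1+4\theta)\zeta}}+v\right)\ \ge\ \gamma F(\zeta)\,|S| .
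$$

Apply this to the level sets of $u\mathbf 1_W$. The coarea formula yields

$$
\gamma F(\zeta)\int_Wu\le\kappa\rho\Big(\int_W|\nabla u|+\int_{\partial W\setminus\partial Q}u\Big)+\int_W\tilde Uu .
$$

*Step 3: all cuts.* Shifting a grid of $J\times J$ squares gives $J^2$ partitions of $Q$ into windows. Sum the last inequality over each partition, and average over the partitions.

A side of a block $B$ that is not on $\partial Q$ lies on the boundary of the window of $B$ in a fraction $1/J$ of the partitions. The integral of $u$ along that side is at most $\ell^{-1}\int_Bu+\int_B|\nabla u|$. Since $\rho/(J\ell)\le2\theta$, we obtain

$$
\big(\gamma F(\zeta)-8\kappa\theta\big)\int u\le\kappa\rho\Big(1+\frac4J\Big)\int|\nabla u|+\int Uu+\int_Zu .
$$

Finally, the Poincaré inequality on a block $B$ gives

$$
\int_BUu\le\frac{|G\cap B|\,u_B}{\gamma\mu h^2}\le\frac1{\gamma\mu h^2}\Big(\int_{G\cap B}u+C\ell\int_B|\nabla u|\Big),
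$$

and $\ell/(\mu h^2)\le2\theta\rho$. All relative errors vanish as $\theta\to0$, which proves (14). □

**Lemma 7.** For every $\epsilon>0$, w.h.p. there is a set $Z$, with the properties stated in Lemma 6, such that every admissible pair on $Q$ with $\varphi=0$ at the sinks satisfies

$$
(1-\epsilon)\Lambda\int\varphi\le\int w+C_\epsilon\Lambda\int_Z\varphi . \tag{16}
$$

*Proof:* It suffices to obtain $1-C\epsilon$ in place of $1-\epsilon$.

*Case $\xi_\infty<\infty$.* Here $\mu\to0$, so $h\to\infty$ and Lemma 3 applies to the good cells. Let $u$ be the function it provides. Take $\zeta=\max\{1,\xi_\infty\}$, so that $\Lambda\sim\Gamma\mu F(\zeta)$, and multiply (14) by $\Gamma\mu$. The coefficient of $\int|\nabla u|$ becomes $\sigma\sqrt{\xi/\zeta}\le(1+o(1))\sigma$. By (11),

$$
(1-\epsilon)\Gamma\mu F(\zeta)\int u\le(1+\epsilon+o(1))\int w+\Gamma\mu\int_Zu .
$$

Replacing $u$ by $\varphi$ changes each side by at most $C_\epsilon\mu\int w=o(1)\int w$. This gives (16).

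*Case $\xi_\infty=\infty$.* Here $\Lambda\sim2\sigma\sqrt\pi/\rho$. Choose $\zeta$ with $F(\zeta)\sqrt{\zeta/2}\ge1-\epsilon$, and put $\Lambda_1=\sigma\sqrt{2\pi\zeta}/\rho$. Then $\Lambda_1F(\zeta)\ge(1-\epsilon)\Lambda$ and $\Lambda_1\le C_\epsilon\Lambda\to0$.

Take $u$ from Lemma 1 with $b=1/\epsilon$, and multiply (14) by $\Lambda_1$. The gradient term becomes $\sigma\int|\nabla u|\le(1+C\epsilon)\int w$. By (8), and by (10) on each good cell,

$$
\frac{\Lambda_1}{\mu h^2}\int_Gu\le\frac{C\Lambda_1}{\theta}\,(b+1+h^2)\int w=o(1)\int w ,
$$

because $\Lambda_1h^2=O(1/(\mu\rho))=O(\xi^{-1/2})$. Replacing $u$ by $\varphi$ in the remaining terms again costs $o(1)\int w$. □

### 4.3. The lifetime law

It remains to pass from the field to the sensors. For $0<\eta\le1/10$, divide $Q$ into equal square *tiles* of side between $\eta/2$ and $\eta$. Call the deployment *regular* if every tile $V$ holds between $(1-\eta)\nu|V|$ and $(1+\eta)\nu|V|$ sensors. By Chernoff's bound, this holds w.h.p. if $\nu\ge C_\eta\ln L$ for a suitable constant $C_\eta$.

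**Lemma 8.** Let the deployment be regular, and put $t=1/(1-3\eta)$. For every admissible pair $(\varphi,w)$ on the nodes with $\varphi=0$ at the sinks, there is an admissible pair $(\varphi',w')$ on $tQ$ with $\varphi'(tz_j)=0$ for all $j$, such that every tile $V$ satisfies

$$
\nu\int_{tV}\varphi'=(1\pm C\eta)\sum_{s_k\in V}\varphi(s_k),\qquad
\nu\int_{tV}w'=(1\pm C\eta)\sum_{s_k\in V}w(s_k).
$$

*Proof:* On $tV$, let $\varphi'$ be the average of $\varphi$ over the sensors of $V$, and let $w'$ be $1+C\eta$ times the average of $w$. Then reset $\varphi'$ to $0$ at the points $tz_j$. The two estimates follow from regularity.

Let $x\in tV$ and $y\in tV'$ with $|x-y|\le1$. A sensor in $V$ and a node in $V'$ are at distance at most $(1-3\eta)|x-y|+3\eta\le1$. Since $c$ is positive, nondecreasing and Lipschitz, their link costs at most $(1+C\eta)c(|x-y|)$.

If $x=tz_j$, then (4) is trivial. Otherwise, if $y=tz_j$, average (4) over the links from the sensors of $V$ to $z_j$. In the remaining case, average it over all pairs of sensors in $V\times V'$. □

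**Theorem 1.** Let sensors and sinks be independent and uniform on $Q$, with $\nu/\ln L\to\infty$ and $1\le M=o(A\ln A)$. Then

$$
\frac{T^*}{(E/D)\,\Gamma\mu\,F(\xi)}\to1\quad\text{in probability},\qquad\text{where }\ \xi=\frac{\Gamma^2}{2\pi\sigma^2}\,\mu\ln M .
$$

In particular, $T^*\sim(E/D)\Gamma M/A$ if and only if $\limsup\xi\le1$. If $\xi\to\infty$, then

$$
T^*\sim\frac{2\sigma E}{D}\sqrt{\frac{\pi M}{A\ln M}} .
$$

*Proof:* By passing to subsequences, we may assume that $\xi$ converges in $[0,\infty]$, and that $M$ either tends to infinity or is constant. By (3), it suffices to show that $\lambda_0/\Lambda\to1$, where $\Lambda=\Gamma\mu F(\xi)$.

Let $M\to\infty$. Then $\mu=o(\ln M)$, and Lemma 5 gives the upper bound. For the lower bound, fix a small $\epsilon$ and take $\eta=\epsilon$. The points $tz_j$ are independent and uniform on $tQ$. By (12), the value of $\Lambda$ for this enlarged field lies between $\Lambda/t^2$ and $\Lambda$. Apply Lemma 7 on $tQ$, with $Z$ empty, to the pairs given by Lemma 8. W.h.p.,

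$$
(1-C\epsilon)\Lambda\sum_k\varphi(s_k)\le\sum_kw(s_k)
$$

for all admissible pairs on the nodes with $\varphi=0$ at the sinks. By (5), $\lambda_0\ge(1-C\epsilon)\Lambda$.

Let $M$ be constant. Then $\Lambda=\Gamma\mu$ for large $L$, and (13) is the upper bound. W.h.p. the squares $V_j$ of side $h=L^{2/3}$ centered at the sinks are disjoint and lie in $Q$. For the function $u$ of Lemma 3, the Poincaré inequality on $Q$ gives

$$
\Gamma\mu\int u\le\frac\Gamma{h^2}\sum_j\int_{V_j}u+\frac{CL}{h^2}\int|\nabla u|\le(1+\epsilon)\int w .
$$

Replacing $u$ by $\varphi$ costs $o(1)\int w$. So (16) holds for every $\epsilon$, with $Z$ empty, and we conclude as before.

The special cases follow from Proposition 1(b). □

For a fixed $\epsilon$, the lower bound in this proof needs only $\nu\ge C_\eta\ln L$ with $\eta=\epsilon$. We use this in Section 5.3.

**Theorem 2.** Let sensors and sinks be independent and uniform on $Q$, with $\nu/\ln L\to\infty$. Suppose $1/M\le q\to0$ and $\mu=o(\ln(1/q))$. Then

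$$
\frac{T_q}{(E/D)\,\Gamma\mu\,F(\xi)}\to1\quad\text{in probability},\qquad\text{where }\ \xi=\frac{\Gamma^2}{2\pi\sigma^2}\,\mu\ln\frac1q .
$$

*Proof:* We may again assume that $\xi$ converges. Lemma 5 gives the upper bound. For the lower bound, apply Lemmas 7 and 8 on $tQ$ as above, now with $N=1/q$. Let $Y$ be the set of sensors in those tiles $V$ for which $tV$ meets $Z$. Blocks are larger than tiles, so $|Y|\le C\nu|Z|=o(qK)$. Inequality (5) holds with

$$
b_k=(1-C\epsilon)\Lambda-C_\epsilon\Lambda\,\mathbf 1_Y(s_k),
$$

so some feasible flow has net outflow at least $b_k$ at every $s_k$.

Decompose this flow into cycles and into paths from sensors of positive net outflow to sinks or to sensors of negative net outflow. Delete the cycles and the paths that end at sensors. The deleted paths carry at most $C_\epsilon\Lambda|Y|$ in total, so at most $C_\epsilon|Y|/\epsilon=o(qK)$ sensors lose more than $\epsilon\Lambda$. Give up these sensors and those in $Y$. Every other sensor delivers at least $(1-C\epsilon)\Lambda$, and (3) completes the proof. □

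For example, let $\beta=0$ and $\mu\to0$. Giving up a fraction $e^{-2/(\pi\mu)}$ of the sensors is then enough to retain the full linear gain, however far the network is beyond the threshold.

## 5. Performance comparison

### 5.1. Sinks on a grid

**Proposition 2.** Divide $Q$ into $M$ equal squares and put a sink at the center of each. If $\mu\to0$ and $\nu/\ln L\to\infty$, then $T^*\sim(E/D)\Gamma\mu$ in probability.

*Proof:* The upper bound is (13). Lemma 3, applied to the $M$ squares, gives $\Gamma\mu\int u\le(1+\epsilon)\int w$. The lower bound follows as for constant $M$ in Theorem 1. □

So for $\mu\to0$, the factor $F(\xi)$ is exactly the asymptotic efficiency of random placement relative to a grid. Numerically, $F(2)\approx0.88$, $F(4)\approx0.68$ and $F(10)\approx0.44$.

### 5.2. Minimum energy routing

The baseline in [17] sends the data of each sensor along a path of least total energy to a sink. Let $T_{\min}$ be its lifetime.

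**Proposition 3.** Under the assumptions of Theorem 1, with $M\to\infty$, w.h.p. $T_{\min}\le C(E/D)\mu/\ln M$. Consequently

$$
T^*/T_{\min}=\Omega\Big(\min\big\{\ln M,\ \sqrt{\ln M/\mu}\big\}\Big)\to\infty .
$$

The same holds for every routing that sends the data of each sensor to its nearest sink.

*Proof:* Define $r$ by $\mu\pi r^2=\frac12\ln M$, and put $p=\pi r^2/A$. Then $r\to\infty$ and $r/L\to0$. Call a sink *isolated* if it is farther than $r$ from $\partial Q$ and from all other sinks.

A given sink is isolated with probability $(1-o(1))(1-p)^{M-1}\sim M^{-1/2}$. Distinguishing whether two given sinks are more than $2r$ apart, we see that both are isolated with probability at most

$$
(1-2p)^{M-2}+4p(1-p)^{M-2}\sim M^{-1}.
$$

By the second moment method, w.h.p. some sink $z$ is isolated.

Assume regularity, and put $\delta=c(0)/(8c(1))$. A sensor within distance $\delta r$ of $z$ reaches $z$ in at most $2\delta r+2$ hops, each of cost at most $c(1)$. A path to any other sink has at least $r/2$ hops, each of cost at least $c(0)$. So for large $L$, these $\Omega(\nu r^2)$ sensors all send to $z$, which is also their nearest sink.

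Only $O(\nu)$ sensors have a link to $z$, and each can send at most $E/\alpha$ units. Hence $DT_{\min}\le CE/r^2$. The bound on the ratio follows from Theorem 1. □

### 5.3. Capacity under interference

The same flows determine the order of the throughput when the constraint is interference instead of energy. In the protocol model, links have rate $1$, and a sensor uses one outgoing link at a time. A transmission succeeds when no other sensor within a fixed distance $\Delta>1$ of the receiver is transmitting. The *collection capacity* is $K$ times the largest rate at which all sensors can deliver data simultaneously.

**Proposition 4.** Let sensors and sinks be independent and uniform on $Q$. Suppose $\nu\ge C\ln L$ for a sufficiently large constant $C$, and let $M\to\infty$ with $M=o(A\ln A)$. Then w.h.p. the collection capacity is

$$
\Theta\Big(\min\big\{M,\ \sqrt{AM/\ln M}\big\}\Big).
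$$

*Proof:* Fix any radio constants and a small $\epsilon$. The proof of Theorem 1 gives a flow in which every sensor delivers $\Omega(\Lambda)$ and transmits $O(1)$. By regularity, the sensors can be colored with $O(\nu)$ colors so that sensors of one color are more than $\Delta+1$ apart. Letting the colors transmit in turn gives capacity $\Omega(K\Lambda/\nu)=\Omega(A\Lambda)$, which is the claimed order.

Conversely, each sink receives at rate at most $1$, so the capacity is at most $M$. Lemma 4 with $v=0$ and $N=M$ gives a disk of radius $\Theta(\rho)$ without sinks, and it holds $\Theta(\nu\rho^2)$ sensors. Simultaneous successful senders are at least $\Delta-1$ apart, so data leave this disk at rate $O(\rho)$. The capacity is therefore $O(A/\rho)=O(\sqrt{AM/\ln M})$. □

## 6. Related works

The linear program for maximum lifetime goes back to Chang and Tassiulas [5]. Our model, and the question of the gain from several sinks, are those of Xue, Cui and Nahrstedt [17]. The hop length that attains $\sigma$ is the characteristic distance of Bhardwaj, Garnett and Chandrakasan [3], capped by the radio range. Giridhar and Kumar [9] analyze the lifetime of regular networks with one sink. For several sinks, Azad and Chockalingam [2] derive upper bounds and optimize the positions of two or three sinks. Bogdanov, Maneva and Riesenfeld [4] prove that optimal placement is NP-complete, and evaluate placement heuristics on random networks.

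Scaling laws with many base stations have mostly concerned throughput, and they hold up to constant factors [10,12]. The closest is the work of Chen, Wang, Li and Shi [6]. For $M=O(K/\ln K)$ random sinks and logarithmic sensor density, they place the collection capacity between the orders $M/\ln M$ and $M$. Proposition 4 removes this gap in the model of Section 5.3. Table 2 summarizes the comparison. We know of no earlier determination of the leading constant or of the threshold for the lifetime with random sinks.

*Table 2. Results for uniformly random sinks, under the assumptions of the cited statements.*

| Quantity | Earlier work | This paper |
|---|---|---|
| Optimal lifetime | Simulation [17] | Determined up to $1+o(1)$ (Theorem 1) |
| Gain over minimum energy routing | Simulation [17] | Unbounded (Proposition 3) |
| Collection capacity | Within a factor $\ln M$ [6] | Within a constant (Proposition 4) |

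Several ideas in the proofs come from other fields. The use of the coarea formula for continuous cuts follows Strang [15]. Isolating the capacity of each small obstacle by a cutoff is a standard method for perforated domains [1,7], and Lemma 3 adapts it to the one-sided, nonlocal constraint (4). Balancing the rarity of a depleted region against an isoperimetric bound is central to the theory of Poisson obstacles [16]. Within that theory, Merkl and Wüthrich [13] found a transition of the same kind for the principal eigenvalue in a scaled Poisson potential, in dimensions four and higher.

The matching theorem of Leighton and Shor [11] also rests on comparing the deficit of random points in a region with its perimeter. That comparison carries a factor $(\ln M)^{3/4}$, so it points to a linear gain only while $\mu(\ln M)^{3/2}$ is small. Allowing a vanishing loss of lifetime confines the relevant cuts to the windows of Lemma 6. This is why the threshold in Theorem 1 is governed by $\mu\ln M$.

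## 7. Conclusion

For dense uniform networks with $M=o(A\ln A)$ random sinks, this paper gives the maximum lifetime to first order. The gain is asymptotically linear in $M$ up to a sharp threshold, and then crosses over to a square root law. The results are asymptotic, and we make no numerical claim for fields as small as those simulated in [17], where $L=4$. The law at constant sensor density remains open, as does the least energy per bit at which a nearly optimal lifetime can be reached.
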